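\documentclass{autart}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Attack Allocation on Remote State Estimation: A Sample-Path Proof of the Two-System Threshold Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits a jamming problem of Ren, Wu, Dey and Shi. Estimates of $\mathtt M$ linear systems travel over independent memoryless channels, and an attacker degrades at most $\mathtt N$ channels at a time so as to maximize the average estimation error. The arrival rates are high enough to keep the expected error bounded under any attack. Those authors showed that a deterministic stationary policy is optimal and that, for $\mathtt M=2$ and $\mathtt N=1$, it is described by a monotone switching curve. We give short elementary proofs of both theorems under the same assumptions. The Bellman equation is solved by the largest expected reward that can be collected up to a renewal time on which the attacker has no influence. The switching curve is then obtained by sorting the actions along two trajectories driven by the same noise. No ergodicity theorem, discounting or value iteration is used. We also prove that the myopic policy is optimal for any number of identical systems and channels, and show by an example that the threshold structure can fail for three heterogeneous channels.
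\end{abstract}
\end{frontmatter}

\section{Introduction}

\emph{Motivations and backgrounds.} A jammer that cannot cover all the links of a sensor network has to choose among them. \citet{ren} modeled this choice, for remote state estimation, as an average-reward Markov decision process (MDP) whose state lists the ages of the latest received packets. Their central result is a threshold theorem for two systems: if a channel is attacked in some state, it is still attacked when its own age grows or when the other age shrinks. It rests on an existence theorem for the Bellman equation, which requires care because the reward grows exponentially with the ages.\footnote{These are Theorems~2 and~1 of that paper. We follow the numbering of arXiv:1609.00887.}

The original proof has several layers. A piecewise Lyapunov function and the bounds of \citet{meyn} give geometric ergodicity, uniformly over stationary policies. A theorem of \citet{guo} then gives the Bellman equation. Its solution is written as a limit of discounted value functions, and these are written as limits of value iterates by a weighted-norm contraction theorem \citep{hernandez}. Monotonicity and submodularity are carried through the iteration, the latter by a three-case computation. Finally, each coordinate of the switching curve is treated by a separate calculation. Our aim is to replace all of these steps with a direct argument.

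\emph{Related works and contributions.} Existence and threshold results have since been given for neighboring models of attack energy allocation \citep{peng,zhong} and of sensor scheduling \citep{wu,chen}. In \citet{zhong}, existence again depends on a specially constructed weight function. In \citet{chen}, the two-sensor threshold again depends on a lattice inequality for the value function, and the case of more sensors is only partly resolved. We know of no earlier proof of the two theorems along the lines below.

The general ideas that we use are classical. \citet{ross} reduced the average criterion to a discounted one, for bounded costs, when some state is entered with uniformly positive probability; see also \citet{feinberg}. Our renewal time is a sample-path form of this reduction. Comparing two decisions with their minimum and maximum is the method of \citet{topkis}. \citet{altman} obtained monotone policies for two-action MDPs from coupled transitions and pairwise switches of actions. What we add is the observation that, in this model, sorting two entire action sequences replaces the sets of arrival times by their union and intersection. The needed inequality is then visible on each sample path.

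The contributions are the following.
\begin{enumerate}
\item We prove the existence theorem (any $\mathtt M,\mathtt N$) and the threshold theorem ($\mathtt M=2$, $\mathtt N=1$) under the original assumptions, without quoting any result on MDPs or Markov chains.
\item We settle two statements that \citet{ren} give without proof. The myopic policy is indeed optimal for homogeneous models (their Corollary~1). The extension of the threshold structure to general $\mathtt M,\mathtt N$ (their Remark~1) fails for $\mathtt M=3$, $\mathtt N=1$. Neither result is needed for item~(1).
\end{enumerate}
The asymptotic optimality of an index policy, which \citet{ren} deduce from a conjecture of \citet{whittle}, is a separate question and is not treated here.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:main} states the results. Section~\ref{sec:example} contains the computation behind the counterexample, and Section~\ref{sec:conclusion} concludes. The two theorems are proved in Appendices~A and~B, and the two supplements in Appendices~C and~D.

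\textit{Notation}: $\mathbb N=\{0,1,\ldots\}$. The spectral radius of a matrix $A$ is $|A|$, and $\preceq$ is the positive semi-definite order. A vector $x$ has entries $x_{[i]}$, the zero vector is $\mathbf 0$, and the unit vectors are $e_i$. We write $\bm E[X;B]$ for the expectation of $X$ times the indicator of an event $B$.

\section{Problem Formulation}\label{sec:model}

\subsection{Remote Estimation with Packet-dropping Channels}

For $i=1,\ldots,\mathtt M$, consider the independent systems
\[
x^{(i)}_{k+1}=A_ix^{(i)}_k+\omega^{(i)}_k,\qquad
y^{(i)}_k=C_ix^{(i)}_k+\upsilon^{(i)}_k,
\]
driven by white Gaussian noises with covariances $Q_i\succeq0$ and $R_i\succ0$. Throughout, $|A_i|>1$, $(C_i,A_i)$ is detectable and $(A_i,Q_i^{1/2})$ is stabilizable. Sensor $i$ runs a steady-state Kalman filter with \emph{a posteriori} error covariance $\hat P^{(i)}$ and transmits each estimate to a fusion center.

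The \emph{age} $\tau^{(i)}_k$ equals $0$ if the packet sent at time $k$ arrives, and $\tau^{(i)}_{k-1}+1$ if it is lost. At age $j$, the mean square error at the fusion center is
\[
c_i(j)\triangleq\mathrm{Tr}\big(h_i^j(\hat P^{(i)})\big),\qquad
h_i(X)\triangleq A_iXA_i^\top+Q_i,
\]
where $h_i^j$ is the $j$-th iterate of $h_i$.

\subsection{Attack Model}

At each time the attacker selects at most $\mathtt N$ channels, where $1\le\mathtt N\le\mathtt M$. It knows the past arrivals and its own past actions, and it may randomize. It wishes to maximize the long-run average of $\sum_i\bm E[c_i(\tau^{(i)}_k)]$. The channel hypotheses are those of \citet{ren}.

\begin{assumption}\label{as:channel}
Given the past and the current selection, the $\mathtt M$ packets arrive independently. Packet $i$ arrives with probability $\underline\epsilon_i$ if its channel is attacked and $\epsilon_i$ if it is not, where
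\[
1-|A_i|^{-2}<\underline\epsilon_i<\epsilon_i\le1 .
\]
\end{assumption}

\section{Main Results}\label{sec:main}

\subsection{MDP Formulation}

The state at time $k\ge1$ is $s_k=(\tau^{(1)}_{k-1},\ldots,\tau^{(\mathtt M)}_{k-1})\in\mathbb S\triangleq\mathbb N^{\mathtt M}$. The action $a_k$ is the indicator vector of the attacked channels, and $\mathbb A$ is the set of such vectors with at most $\mathtt N$ ones. The reward at $s=(j_1,\ldots,j_{\mathtt M})$ is $r(s)=\sum_ic_i(j_i)$. For $u:\mathbb S\to\mathbb R$, put
\[
\bm G(u,s,a)\triangleq\bm E[u(s_{k+1})\mid s_k=s,\ a_k=a].
\]
Let $\Theta$ be the class of all randomized history-dependent policies, and $\mathbb F$ the class of deterministic stationary policies $f:\mathbb S\to\mathbb A$. The objective is
\[
\bm J(s,\theta)=\liminf_{\mathtt T\to\infty}\frac1{\mathtt T}\,
\bm E^\theta_s\Big[\sum_{k=1}^{\mathtt T}r(s_k)\Big].
\]

Apart from $c_i\ge0$, the two theorems need only two facts about the reward. First,
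\begin{equation}\label{eq:mono}
c_i\ \text{is non-decreasing}.
\end{equation}
Indeed, a measurement update cannot increase the covariance, so $\hat P^{(i)}\preceq h_i(\hat P^{(i)})$, and $h_i$ preserves $\preceq$. Second, there are constants $K$ and $\lambda_i>1$ such that
\begin{equation}\label{eq:growth}
c_i(j)\le K\lambda_i^j,\qquad
\beta\triangleq\max_i\,(1-\underline\epsilon_i)\lambda_i<1 .
\end{equation}
Any $\lambda_i$ strictly between $|A_i|^2$ and $1/(1-\underline\epsilon_i)$ will do, since $\|A_i^m\|^2=O(\lambda_i^m)$ and
$h_i^j(X)=A_i^jX(A_i^j)^\top+\sum_{m<j}A_i^mQ_i(A_i^m)^\top$.

\subsection{Structural Results}

The following two theorems are due to \citet{ren}.

\begin{theorem}\label{th:existence}
Under Assumption~\ref{as:channel}, for any $\mathtt M$ and $\mathtt N$, there are $\varrho^*\in\mathbb R$ and $q:\mathbb S\to\mathbb R$ such that
\begin{equation}\label{eq:bellman}
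q(s)=\max_{a\in\mathbb A}\{r(s)-\varrho^*+\bm G(q,s,a)\},\quad s\in\mathbb S,
\end{equation}
and every $f^*\in\mathbb F$ that attains this maximum at each state satisfies
\[
\bm J(s,f^*)=\varrho^*\ge\bm J(s,\theta),\qquad s\in\mathbb S,\ \theta\in\Theta .
\]
\end{theorem}

With positive probability, all the channels are so good at a given time that every packet arrives whatever the attacker does. The function $q$ is the largest expected reward up to the first such time.

\begin{theorem}\label{th:threshold}
Under Assumption~\ref{as:channel}, let $\mathtt M=2$ and $\mathtt N=1$. There is a function $l_c(j_1,j_2)$, non-decreasing in $j_1$ and non-increasing in $j_2$, such that the policy
\[
f^*(j_1,j_2)=\begin{cases}
e_1,&\text{if } l_c(j_1,j_2)>0,\\
e_2,&\text{if } l_c(j_1,j_2)\le0,
\end{cases}
\]
attains the maximum in~\eqref{eq:bellman} and is therefore optimal. One may take $l_c(s)=\bm G(q,s,e_1)-\bm G(q,s,e_2)$.
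\end{theorem}

The idea is to run two copies of the network on the same channel noise, one of which starts with a larger first age and a smaller second age. Whenever the copies attack different channels, we give the attack on channel~1 to that copy and the attack on channel~2 to the other. This never lowers their combined reward.

\begin{remark}
Both theorems hold for any nonnegative $c_i$ satisfying \eqref{eq:mono} and~\eqref{eq:growth}. In particular, they hold when the estimation errors carry nonnegative weights.
\end{remark}

A model is \emph{homogeneous} if $c_i$, $\epsilon_i$ and $\underline\epsilon_i$ do not depend on $i$.

\begin{corollary}\label{co:myopic}
For a homogeneous model satisfying Assumption~\ref{as:channel}, with any $\mathtt M$ and $\mathtt N$, it is optimal always to attack $\mathtt N$ channels of largest age.
\end{corollary}

Without homogeneity, the restriction to two systems in Theorem~\ref{th:threshold} cannot be dropped.

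\begin{proposition}\label{pr:three}
There is a model with $\mathtt M=3$ and $\mathtt N=1$ satisfying Assumption~\ref{as:channel}, and there are ages $j_1<j_1'$, $j_2$ and $j_3$, such that every optimal $f\in\mathbb F$ has $f(j_1,j_2,j_3)=e_1$ and $f(j_1',j_2,j_3)=e_3$.
\end{proposition}

\section{Numerical Example}\label{sec:example}

This section is used only for Proposition~\ref{pr:three}. When all the ages are large, the attacker mainly wants to postpone the next arrival on each channel. Appendix~D turns this into the following finite problem.

Let $S\subseteq\{1,2,3\}$ be the set of channels on which no packet has yet arrived. At each step one member of $S$ is attacked, and every other member $m$ costs $\ell_m$. Let $p_i(S,S')$ be the probability of passing from $S$ to $S'$ when $i$ is attacked. The least expected total cost $Z_S$ is zero if $S$ has at most one element. Otherwise, conditioning on the first step and solving for $Z_S$ gives $Z_S=\min_{i\in S}Z^i_S$, where
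\begin{equation}\label{eq:finite}
Z^i_S=\frac{\sum_{m\in S\setminus\{i\}}\ell_m+\sum_{S'\subsetneq S}p_i(S,S')Z_{S'}}{1-p_i(S,S)} .
\end{equation}
The minimizing indices are exactly the optimal first attacks.

Take $\epsilon=(0.1,0.5,0.5)$, $\underline\epsilon=(0.05,\delta,0.1)$, $\ell_2=426$, $\ell_3=210$ and $\ell_1\in\{80,81\}$. At $\delta=0$, formula~\eqref{eq:finite} gives
\begin{align*}
Z_{12}&=\min\{426/0.525,\ \ell_1/0.1\}=10\ell_1,\\
Z_{13}&=\min\{210/0.525,\ \ell_1/0.19\}=400,\\
Z_{23}&=\min\{210/0.5,\ 426/0.55\}=420,\\
Z^1_{123}&=\frac{636+0.2375(Z_{12}+Z_{13})+0.0125Z_{23}}{0.7625},\\
Z^2_{123}&=\frac{\ell_1+210+0.45Z_{12}+0.05Z_{23}}{0.55},\\
Z^3_{123}&=\frac{\ell_1+426+0.045(Z_{12}+Z_{23})+0.405Z_{13}}{0.595}.
\end{align*}
All these coefficients are exact. Table~\ref{tab} shows that raising $\ell_1$ moves the optimal first attack from channel~1 to channel~3. By continuity of~\eqref{eq:finite}, the same holds for all small $\delta>0$.

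\begin{table}[!htb]
\centering
\caption{Values of~\eqref{eq:finite} at $\delta=0$, to two decimals.}\label{tab}
\begin{tabular}{c||c|c|c}
\hline
$\ell_1$ & $Z^1_{123}$ & $Z^2_{123}$ & $Z^3_{123}$\\ \hline
80 & \textbf{1214.75} & 1220 & 1214.96\\ \hline
81 & 1217.87 & 1230 & \textbf{1217.39}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

One representation of the channel noise gives both the Bellman equation and, for two systems, the switching curve. The sorting argument works because the actions can be arranged in a line along which one channel is attacked more and the other less. Three channels admit no such arrangement, and the threshold structure itself can then fail. It would be useful to know which heterogeneous models with more than two systems retain it.

\section*{Appendix A\\ Proof of Theorem~\ref{th:existence}}

Let $\xi^{(i)}_k$, for $k\ge1$ and $1\le i\le\mathtt M$, be independent random variables that take the values $0,1,2$ with probabilities $1-\epsilon_i$, $\epsilon_i-\underline\epsilon_i$, $\underline\epsilon_i$. Let packet $i$ arrive at time $k$ if and only if
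\[
\xi^{(i)}_k>a_{k[i]} .
\]
This reproduces Assumption~\ref{as:channel}. Write $\xi_k=(\xi^{(1)}_k,\ldots,\xi^{(\mathtt M)}_k)$, and let $\sigma$ be the first $k$ with $\xi_k=(2,\ldots,2)$. This time depends neither on the initial state nor on the actions. It is geometric with mean $1/\kappa$, where $\kappa=\prod_i\underline\epsilon_i>0$.

A \emph{plan} is a sequence $\bm a=(a_1,a_2,\ldots)$ in which $a_k\in\mathbb A$ is a function of $\xi_1,\ldots,\xi_{k-1}$. Any plan can be run from any initial state $s_1=s$. (Plans see more than the attacker does. They serve only to define $q$; optimality is checked below within $\Theta$.) Put
\begin{gather*}
\bm V(s,\bm a)=\bm E\Big[\sum_{k=1}^{\sigma}r(s_k)\Big],\quad
\bm F(s,a)=\sup_{\bm a:\,a_1=a}\bm V(s,\bm a),\\
q(s)=\max_{a\in\mathbb A}\bm F(s,a),\qquad \varrho^*=\kappa\,q(\mathbf 0).
\end{gather*}

\emph{Finiteness:} Let $\bm W(s)=\sum_i\lambda_i^{j_i}$. Age $i$ grows by one with probability at most $1-\underline\epsilon_i$ and otherwise returns to $0$. So~\eqref{eq:growth} gives $r\le K\bm W$ and
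\begin{equation}\label{eq:drift}
\bm G(\bm W,s,a)\le\beta\bm W(s)+\mathtt M .
\end{equation}
Fix a plan and let $w_k=\bm E[\bm W(s_k);\sigma\ge k]$. The event $\{\sigma\ge k\}$ is determined by $\xi_1,\ldots,\xi_{k-1}$, hence
\[
w_{k+1}\le\bm E[\bm W(s_{k+1});\sigma\ge k]\le\beta w_k+\mathtt M(1-\kappa)^{k-1}.
\]
Thus $\sum_kw_k\le(\bm W(s)+\mathtt M/\kappa)/(1-\beta)$, and
\begin{equation}\label{eq:bound}
0\le q(s)\le\frac{K}{1-\beta}\Big(\bm W(s)+\frac{\mathtt M}{\kappa}\Big).
\end{equation}

\emph{Bellman equation:} Condition on $\xi_1$. With probability $\kappa$ it equals $(2,\ldots,2)$; then the sum stops and $s_2=\mathbf 0$. For each of the finitely many other values, the rest of the plan can be chosen freely, and the expected remaining sum has supremum $q(s_2)$. Therefore
\begin{align}
\bm F(s,a)&=r(s)+\bm E[q(s_2);\sigma\ge2]\notag\\
&=r(s)+\bm G(q,s,a)-\varrho^*. \label{eq:F}
\end{align}
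Maximizing over $a$ gives~\eqref{eq:bellman}.

\emph{Optimality:} Under any $\theta\in\Theta$, equation~\eqref{eq:bellman} gives $r(s_k)\le\varrho^*+q(s_k)-\bm G(q,s_k,a_k)$. Taking expectations and summing,
\begin{equation}\label{eq:verify}
\bm E^\theta_s\Big[\sum_{k=1}^{\mathtt T}r(s_k)\Big]\le\mathtt T\varrho^*+q(s)-\bm E^\theta_s[q(s_{\mathtt T+1})],
\end{equation}
with equality for $\theta=f^*$. Iterating~\eqref{eq:drift} shows that $\bm E^\theta_s[\bm W(s_k)]\le\bm W(s)+\mathtt M/(1-\beta)$ for all $k$. By~\eqref{eq:bound}, the last term of~\eqref{eq:verify} is then bounded in $\mathtt T$. Divide by $\mathtt T$ and let $\mathtt T\to\infty$. \hfill$\square$

\section*{Appendix B\\ Proof of Theorem~\ref{th:threshold}}

\emph{One channel:} Fix a realization of the noise and a channel $i$. The \emph{input} $(j,u_1,u_2,\ldots)$ of the channel consists of its initial age and its attack indicators. The input determines the set of arrival times
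\[
D=\{m\in\mathbb Z:m\le-j\}\cup\{m\ge1:\xi^{(i)}_m>u_m\},
\]
in which the first part encodes the initial age. The age at time $k\ge0$ is
\[
\tau_k(D)=\min\{k-m:\ m\in D,\ m\le k\}.
\]
A larger input gives a smaller set $D$, hence larger ages. By~\eqref{eq:mono},
\begin{equation}\label{eq:Fmono}
\bm F(s,a)\ \text{is non-decreasing in each entry of $s$ and $a$.}
\end{equation}
If two inputs give the sets $D$ and $D'$, their entrywise minimum gives $D\cup D'$ and their entrywise maximum gives $D\cap D'$. Now $\tau_k(D\cup D')$ equals the smaller of $\tau_k(D)$ and $\tau_k(D')$, while $\tau_k(D\cap D')$ is at least the larger. By~\eqref{eq:mono} again,
\begin{multline}\label{eq:sort}
c_i(\tau_k(D))+c_i(\tau_k(D'))\\
\le c_i(\tau_k(D\cup D'))+c_i(\tau_k(D\cap D')).
\end{multline}

\emph{Two channels:} Let $s=(j_1,j_2)$ and $s'=(j_1',j_2')$ satisfy $j_1\le j_1'$ and $j_2\ge j_2'$. Take any plans $\bm a$ and $\bm a'$ with $a_1=e_1$ and $a_1'=e_2$. Order the three actions by
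\[
e_2=(0,1)\ <\ \mathbf 0=(0,0)\ <\ e_1=(1,0),
\]
and define two new plans by $b_k=\min(a_k,a_k')$ and $b_k'=\max(a_k,a_k')$. Then $b_1=e_2$ and $b_1'=e_1$.

Along this order the first entry is non-decreasing and the second is non-increasing. So on channel~1 the inputs of $(s,\bm b)$ and $(s',\bm b')$ are, respectively, the entrywise minimum and maximum of the inputs of $(s,\bm a)$ and $(s',\bm a')$. On channel~2 they are the maximum and the minimum. Sum~\eqref{eq:sort} over both channels and over $0\le k<\sigma$, and take expectations:
\begin{align*}
\bm V(s,\bm a)+\bm V(s',\bm a')&\le\bm V(s,\bm b)+\bm V(s',\bm b')\\
&\le\bm F(s,e_2)+\bm F(s',e_1).
\end{align*}
The supremum of the left side over $\bm a$ and $\bm a'$ is $\bm F(s,e_1)+\bm F(s',e_2)$. Hence
\[
l_c\triangleq\bm F(\cdot,e_1)-\bm F(\cdot,e_2)
\]
satisfies $l_c(s)\le l_c(s')$, which is the asserted monotonicity. By~\eqref{eq:Fmono}, the action $\mathbf 0$ is never better than $e_1$ or $e_2$. By~\eqref{eq:F}, $l_c$ has the stated form and its sign selects a maximizer in~\eqref{eq:bellman}. \hfill$\square$

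\begin{remark}
Although the proof does not need this, the threshold structure depends neither on our choice of $q$ nor on the way ties are broken.

(a) Let $(\tilde q,\tilde\varrho)$ solve~\eqref{eq:bellman} with $\tilde q=O(\bm W)$. Add a constant to $\tilde q$ so that $\kappa\tilde q(\mathbf 0)=\tilde\varrho$. Then $d=|q-\tilde q|$ satisfies $d(s)\le\max_a\bm E[d(s_2);\sigma\ge2]$. Iterating along the maximizing actions gives $d(s)=O(w_k)\to0$, so $\tilde q=q$.

(b) In the model of Section~\ref{sec:model}, $c_i$ is strictly increasing. Otherwise some $h_i^j(\hat P^{(i)})\succeq0$ would be a fixed point of $h_i$, which is impossible when $|A_i|>1$ and $(A_i,Q_i^{1/2})$ is stabilizable. Consider the event $\xi^{(i)}_1=1$, on which $\sigma\ge2$. There, the first action $e_i$ gains a positive amount over $\mathbf 0$, and if $j_i\ne j_i'$ then~\eqref{eq:sort} is strict at $k=1$. Both gains have positive lower bounds independent of the plans. So $\mathbf 0$ is never a maximizer, and $l_c$ is strictly monotone in each variable. Consequently, for \emph{every} maximizing $f^*$, the indicator of $\{f^*=e_1\}$ is non-decreasing in $j_1$ and non-increasing in $j_2$.
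\end{remark}

\section*{Appendix C\\ Proof of Corollary~\ref{co:myopic}}

In a homogeneous model, $q$ is symmetric by its definition. By~\eqref{eq:Fmono}, $q$ is non-decreasing, and at each state some maximizer $a$ in~\eqref{eq:bellman} attacks exactly $\mathtt N$ channels. Suppose, after relabeling, that $a$ attacks channel~2 but not channel~1, while $j_1\ge j_2$. Let $a'$ move that attack to channel~1. The probabilities that both packets arrive and that both are lost do not change. Writing $Y$ for the next ages of the other channels, we get
\begin{multline*}
\bm G(q,s,a')-\bm G(q,s,a)\\
=(\epsilon_1-\underline\epsilon_1)\,\bm E\big[q(j_1+1,0,Y)-q(0,j_2+1,Y)\big]\ge0 .
\end{multline*}
At most $\mathtt N$ such moves lead to any prescribed set of $\mathtt N$ channels of largest age. Attacking that set is therefore a maximizer, and Theorem~\ref{th:existence} applies. \hfill$\square$

\section*{Appendix D\\ Proof of Proposition~\ref{pr:three}}

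Use the channels of Section~\ref{sec:example}, with $\delta>0$ fixed and small enough to preserve the strict inequalities in Table~\ref{tab}.

\emph{First arrivals:} Under a plan, let $T_i\ge1$ be the first arrival time on channel $i$, and let $L_i$ count the times $k\le T_i$ at which this channel is not attacked. Summing $\bm{Pr}(T_i=k)$ over $k$ gives
\[
1=\underline\epsilon_i\bm E[T_i]+(\epsilon_i-\underline\epsilon_i)\bm E[L_i].
\]
With $z_i=\ell_i\underline\epsilon_i/(\epsilon_i-\underline\epsilon_i)>0$, maximizing $\sum_iz_i\bm E[T_i]$ is thus the same as minimizing $\sum_i\ell_i\bm E[L_i]$. Additional attacks cannot decrease any $T_i$, so nothing is lost by always attacking a channel that has had no arrival yet. This is the problem of Section~\ref{sec:example}. Hence
\[
\bm H(a)\triangleq\sup_{\bm a:\,a_1=a}\ \sum_iz_i\bm E[T_i]
\]
has the unique maximizer $e_1$ for $\ell_1=80$ and the unique maximizer $e_3$ for $\ell_1=81$. The action $\mathbf 0$ is excluded because $\bm H(\mathbf 0)\le\bm H(e_2)$.

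\emph{Large ages:} Take scalar systems with $A_i=\sqrt\lambda$ and $C_i=Q_i=R_i=1$. Assumption~\ref{as:channel} holds when $\lambda>1$ is close to $1$. Here $c_i(j)=\alpha\lambda^j-1/(\lambda-1)$, where $\alpha=\hat P^{(1)}+1/(\lambda-1)$. The initial age $j_i$ affects $s_k$ only for $k\le T_i$, and $T_i\le\sigma$. Therefore
\[
\bm V(s,\bm a)=\bm V(\mathbf 0,\bm a)+\alpha\sum_i(\lambda^{j_i}-1)\,\bm E\Big[\sum_{k=1}^{T_i}\lambda^{k-1}\Big].
\]
Set $j_i=n+\lfloor\log_\lambda z_i\rfloor$. Every plan satisfies $0\le\bm V(\mathbf 0,\bm a)\le q(\mathbf 0)$ and $\bm{Pr}(T_i\ge k)\le(1-\underline\epsilon_i)^{k-1}$. The limits in $n$ and $\lambda$ may thus be taken uniformly over plans, and
\[
\lim_{\lambda\downarrow1}\ \lim_{n\to\infty}\frac{\bm F(s,a)}{\alpha\lambda^n}=\bm H(a).
\]
Choose $\lambda$ close to $1$ and then $n$ large. The two values of $\ell_1$ give states $(j_1,j_2,j_3)$ and $(j_1',j_2,j_3)$, with $j_1<j_1'$, at which the unique maximizers in~\eqref{eq:bellman} are $e_1$ and $e_3$.

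\emph{Every optimal policy agrees:} Any given state $s$ is forced, whatever the actions, by a suitable finite string of noise vectors with entries in $\{0,2\}$. The string has positive probability because all $\epsilon_i<1$. So $\bm{Pr}(s_k=s)$ is bounded away from zero for large $k$. If $f\in\mathbb F$ does not attain the maximum in~\eqref{eq:bellman} at $s$, the gap in~\eqref{eq:verify} grows linearly in $\mathtt T$, and $f$ is not optimal. \hfill$\square$

\end{document}
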